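\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eop}{e_{\mathrm{op}}}
\newcommand{\eU}{e_{\mathrm{U}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Can one student learn optimally from every perceptron teacher?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal learning algorithms are derived for a known type of teacher and may fail on another. We show that this specialization is almost unnecessary if memory and computing time are unrestricted. We compare one student with the Bayes-optimal specialist who knows the teacher's noise law and its $N$ weights, but not their order. Take any perceptron teacher with additive noise, and independent examples from any input distribution. Averaged over the order, the student's error after $n$ examples is at most $1+\eta$ times the specialist's error after $(1-\eta)n$ examples, plus $O(\eta^{-2}\sqrt{\ln(nN)/n})$, for a chosen $\eta\in(0,1]$. For fixed $\eta<1$ and $\ln N\ll n\le N^{3/2}$, no student improves the order of the last term for all input distributions. For uniform binary inputs the term is $O(\eta^{-2}\sqrt{\ln n/n})$ for every $N$, which as a bound uniform in $N$ is optimal up to $\sqrt{\ln n}$. When $n=\alpha N\to\infty$, the student attains the limiting Bayes learning curve, at its continuity points, for all permutation-invariant priors at once. This remains true for teachers with a fixed number of threshold units in the first layer.
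\end{abstract}

\maketitle

\section{Introduction}

The statistical mechanics of learning has produced exact optimal learning curves for many teachers. Examples are perceptrons with spherical weights \cite{opper}, binary weights \cite{gyorgyi} and general independent weights \cite{barbier}. Each curve is attained by its own student, built from the distribution of the teacher's weights and from its noise law. Optimal on-line algorithms \cite{kinouchi} are specialized in the same way.

Neirotti \cite{neirotti} asked whether such a student can learn from a different teacher. He found that the Hebbian algorithm optimized for the majority of $m$ bits usually leaves a residual error on the majority of $m'\ne m$ bits, even when the second teacher is easier. He concluded that a student must infer the dilution in order to learn at the best rate, and later proposed an on-line strategy aimed at specific teachers \cite{neirotti2}. The underlying question is not restricted to Hebbian rules or to majorities. How much does any student lose by not knowing which kind of teacher it faces?

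Here we answer this question for all perceptron teachers. We give the specialist the complete list of the teacher's weights and its noise law, and hide only which weight belongs to which input. We construct one student that nearly matches all these specialists, and we determine the worst-case order of the additive loss. The student is not Hebbian. It stores the examples, and it is not computationally efficient.

Earlier adaptive students estimate a prior. Kamilov \emph{et al.} \cite{kamilov} do so within approximate message passing, for identifiable parametric priors and Gaussian inputs. Braunstein \emph{et al.} \cite{braunstein} infer the dilution numerically. In linear regression, the common law of independent coefficients can be estimated nonparametrically under conditions on the design \cite{mukherjee,fan}. Adaptation to the input distribution \cite{dughmi} is a different problem. Our benchmark, an oracle that knows the parameters up to order, comes from compound decision theory \cite{robbins}. It has been matched in the estimation of discrete distributions \cite{suresh,valiant} and proposed as an ideal for generalized linear models \cite{weinstein}. To our knowledge, no student was known to match it for the perceptron. Our main bound holds at finite size and needs no independence of the weights, no identifiability and no condition on the input distribution.

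A \emph{perceptron teacher} $T=(\bB,\nu)$ labels the input $\bS\in\mathbb{R}^N$ by
\begin{equation}
\sigma=\sgn(\bB\cdot\bS+\zeta),\qquad \sgn(0)=1,
\end{equation}
where $\zeta$ is drawn independently for each example from an arbitrary law $\nu$ on $[-\infty,\infty]$. A constant $\zeta$ is a threshold, and the teacher is then \emph{noiseless}. Atoms at $\pm\infty$ describe random label flips. We say that $T$ has \emph{dilution} $m$, with $1\le m\le N$, if all but at most $m$ of its weights share one value. That value is zero for the teachers of \cite{neirotti}. Every perceptron has dilution $N$.

A \emph{$K$-unit network} computes $\sgn(\bB^a\cdot\bS+\theta^a)$ for $a=1,\dots,K$, and draws the label from an arbitrary conditional law given these $K$ signs. Committee and parity machines are examples.

Throughout, the teacher is drawn from a prior $\Pi$. The input vectors are independent and identically distributed, and independent of the teacher. A \emph{student} is any rule, possibly randomized, that uses $n$ examples to label a new input. Its generalization error $e(n)$ is the probability of a wrong label. The Bayes error $\eop(n)$ is the smallest error of a student who knows $\Pi$ and the input distribution. It is nonincreasing in $n$.

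The prior is \emph{exchangeable} if it is invariant under permutations of the $N$ input coordinates. The basic example is the \emph{orbit prior} $\Pi_T$, obtained by applying a uniformly random permutation to a fixed teacher $T$. Its Bayes student is the \emph{specialist} for $T$. Every exchangeable prior is a mixture of orbit priors.

Suppose that the input distribution is permutation invariant, as uniform binary inputs are. A student that treats the coordinates symmetrically then has the same error for all teachers in an orbit. This applies to our student, so its guarantees hold teacher by teacher. It also applies to Hebbian rules that start from zero and whose amplitude depends on the time, the stability and the length of the student's vector. However well such a rule is tuned to $T$, it cannot beat the specialist.

We write $C$ and $c$ for positive absolute constants, which may change from line to line.

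\section{Analytical results}

\begin{theorem}\label{th:upper}
Let $n\ge2$ and $1\le\ell\le n$. There is a student $\mathrm U$, depending only on $N$, $n$ and $\ell$, whose error under an exchangeable prior satisfies
\begin{equation}
\sqrt{\eU(n)}\le\sqrt{\eop(n-\ell)}+\sqrt{2r/\ell}\label{eq:main}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] perceptron teachers with dilution $m$ and any input distribution, with $r=3\sqrt{n\,[2+\ln(mn)]}$;
\item[(b)] arbitrary perceptron teachers and uniform inputs on $\{\pm1\}^N$, with $r=C\sqrt{n\ln n}$;
\item[(c)] $K$-unit networks and any input distribution, with $r=C\,2^K(nN)^{K/(2K+1)}\ln(nN)$.
\end{itemize}
\end{theorem}

The student is not told $m$, $K$, the noise, the prior or the input distribution. Take $\ell=\lceil\eta n\rceil$ with $0<\eta\le1$, and square (\ref{eq:main}) using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. For every exchangeable prior on perceptrons this gives
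\begin{equation}
\eU(n)\le(1+\eta)\,\eop\big(\lfloor(1-\eta)n\rfloor\big)+\frac{12}{\eta^2}\sqrt{\frac{2+\ln(nN)}{n}}.\label{eq:eta}
\end{equation}
The last term cannot be traded for constant factors in the error and in the number of examples.

\begin{theorem}\label{th:lower}
Fix an integer $\lambda\ge1$. The errors below refer to the orbit prior $\Pi_T$, and the student may know the input distribution.
\begin{itemize}
\item[(a)] There are $c_\lambda,C_\lambda>0$ with the following property. If $N\ge2^{12}$ and $C_\lambda\ln N\le n\le N^{3/2}$, there is an input distribution for which every student has a noiseless perceptron teacher $T$ with
\begin{equation}
e(\lambda n)\ge\lambda\,\eop(n)+c_\lambda\sqrt{\frac{\ln N}{n}}.\label{eq:lowA}
\end{equation}
\item[(b)] Let the inputs be uniform on $\{\pm1\}^N$, with $n$ large enough in terms of $\lambda$ and $N=n^4$. Every student has a noiseless perceptron teacher $T$ with
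\begin{equation}
\eop(n)\le\exp(-cn^{1/4}),\qquad e(\lambda n)\ge\frac{c}{\lambda\sqrt n}.\label{eq:lowB}
\end{equation}
\end{itemize}
\end{theorem}

In this section we construct the student and prove Theorem \ref{th:upper}(a). Parts (b) and (c) are proved in Appendices \ref{ap:binary} and \ref{ap:hidden}, and Theorem \ref{th:lower} in Appendices \ref{ap:lowA} and \ref{ap:lowB}.

The plan is to dominate the label distributions of all specialists by a single one. This device is due to Shtarkov \cite{shtarkov}, and was used modulo a symmetry to compress sequences over unknown alphabets \cite{osz}. It works here because, once the \emph{order} of the weights is given, their values generate on average very few labelings. The count rests on the following lemma, which merges Cover's recursions for dichotomies \cite{cover65} and for orderings \cite{cover67}. Related counts for Weyl chambers appear in \cite{kvz}.

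Given affine functions on an open convex set $\Omega$, a \emph{cell} is a nonempty subset of $\Omega$ defined by prescribing a strict sign for each function.

\begin{lemma}\label{le:cells}
Let $\Omega\subset\mathbb{R}^d$ be open and convex, and let $\mathcal F_1,\dots,\mathcal F_s$ be families of $k_1,\dots,k_s$ affine functions. Suppose that, for each $j$, at most one function of $\mathcal F_j$ vanishes at any point of $\Omega$ where no function of the earlier families vanishes. Then for every $0<x\le1$ the number of cells is at most
\[
x^{-d}\prod_{j=1}^s(1+k_jx).
\]
\end{lemma}

\begin{proof}
We use induction on $s$, for all $d$ at once. If $s=0$ or $d=0$ there is at most one cell. If a function vanishes identically there is none. Otherwise each zero set is a hyperplane or is empty.

Put $p=\prod_{j<s}(1+k_jx)$. The first $s-1$ families have at most $x^{-d}p$ cells. Inside one of these convex cells the hyperplanes of $\mathcal F_s$ are disjoint, so each hyperplane that meets the cell adds one piece. The hypothesis survives restriction to a hyperplane. Each hyperplane therefore meets at most $x^{-(d-1)}p$ of the old cells. The total is at most $x^{-d}p\,(1+k_sx)$.
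\end{proof}

Fix the inputs $X=(\bS_1,\dots,\bS_n)$. Let $I=(i_1,\dots,i_m)$ be an ordered list of distinct coordinates and $J=(t_1,\dots,t_n)$ an ordering of the examples. Define $\cL(I,J)$ as the set of label strings $\bs\in\{\pm1\}^n$ for which the linear system
\begin{equation}
\begin{gathered}
a_{i_1}<\dots<a_{i_m},\qquad \zeta_{t_1}<\dots<\zeta_{t_n},\\
\sigma_t\Big(\sum_{i\in I}a_iS_{t,i}+\beta\sum_{i=1}^NS_{t,i}+\zeta_t\Big)>0\qquad(t=1,\dots,n)
\end{gathered}\label{eq:LP}
\end{equation}
has a real solution $(a,\beta,\zeta)$. With $I$ and $J$ uniform and independent, put
\[
W_m(\bs|X)=\Pr_{I,J}\big[\bs\in\cL(I,J)\big],\qquad Z_m(X)=\sum_{\bs}W_m(\bs|X),\qquad \cQ_m=\frac{W_m}{Z_m}.
\]
Thus a labeling is weighted by the number of orderings that can explain it. Let $\cP_\Pi(\bs|X)$ be the law of the labels under the prior $\Pi$, and write $\cP_T$ when $\Pi=\Pi_T$.

\begin{lemma}\label{le:dom}
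Let $X$ be arbitrary. Every perceptron $T$ with dilution $m$ satisfies $\cP_T\le W_m$. If $\Lambda\equiv2+\ln(mn)\le n$, then
\begin{equation}
Z_m(X)\le\frac{\sqrt n}{m}\exp\big(2\sqrt{n\Lambda}\big).\label{eq:Z}
\end{equation}
\end{lemma}

\begin{proof}
Write $\bB=\beta\one+\mathbf a$, where $\one=(1,\dots,1)$ and $\mathbf a$ vanishes outside a set of $m$ coordinates. Sort these $m$ entries. After the random permutation their positions form a uniform list $I$. Sorting the noise values, with ties broken at random, gives an independent uniform ordering $J$.

Replace infinite noise values by large finite ones. Add a small positive constant to all the $\zeta_t$, so that no field vanishes. Finally perturb the variables to make both orderings strict. None of this changes a label. Hence the teacher's labels always belong to $\cL(I,J)$, and $\cP_T\le W_m$.

To bound $Z_m$, fix the set of coordinates in $I$. The sum of $|\cL(I,J)|$ over its $m!$ orderings and over all $J$ counts the cells in $\mathbb{R}^{m+n+1}$ of the following functions: the differences $a_i-a_j$, the differences $\zeta_t-\zeta_u$, and the $n$ fields in (\ref{eq:LP}).

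Introduce the $a_i$ one at a time, and let the differences between the new variable and the previous ones form a family. These families have sizes $1,\dots,m-1$. They satisfy the hypothesis of Lemma \ref{le:cells}, since a number cannot equal two distinct numbers. Treat the $\zeta_t$ in the same way, and let each field be a family by itself. Then
\begin{align*}
Z_m&\le\frac{(1+x)^n}{x^{m+n+1}\,m!\,n!}\prod_{i<m}(1+ix)\prod_{i<n}(1+ix)\\
&=\frac{(1+x)^n}{x^3mn}\prod_{i<m}\Big(1+\frac1{ix}\Big)\prod_{i<n}\Big(1+\frac1{ix}\Big)
\le\frac{\exp(nx+\Lambda/x)}{x^3mn}.
\end{align*}
The choice $x=\sqrt{\Lambda/n}\in[n^{-1/2},1]$ gives (\ref{eq:Z}).
\end{proof}

Appendix \ref{ap:hidden} defines a similar law $\cQ'_K$ for $K$-unit networks. The student uses the mixture
\begin{equation}
\cQ=\sum_{j\ge1}\frac{\cQ_{\min(j,N)}+\cQ'_{\min(j,n)}}{2j(j+1)}.\label{eq:Q}
\end{equation}
The teacher with $\bB=0$ and $\zeta=\pm1$ equally likely gives uniform labels. So $W_m\ge2^{-n}$, and $\cQ$ is positive. Since $2(m+1)\sqrt n\le\mathrm e^\Lambda$, Lemma \ref{le:dom} shows that for $\Lambda\le n$ and every perceptron $T$ with dilution $m$,
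\begin{equation}
\cQ(\bs|X)\ge\exp\big(-3\sqrt{n\Lambda}\big)\,\cP_T(\bs|X)\qquad\text{for all }X,\ \bs.\label{eq:dom}
\end{equation}

\emph{The student $\mathrm U$.} Given $n$ examples and a new input $\bS$, draw $t$ uniformly from $\{n-\ell+1,\dots,n\}$. Form $X$ from the training inputs, with $\bS_t$ replaced by $\bS$. Answer $+1$ if
\[
\cQ(\sigma_t=+1\,|\,\sigma_1,\dots,\sigma_{t-1},X)\ge\tfrac12,
\]
and $-1$ otherwise.

The passage from (\ref{eq:dom}) to errors uses the chain rule for relative entropy, as is standard in universal prediction \cite{merhav} and in bounds on Bayesian learning curves \cite{hks}. Define
\[
D(\Pi)=\E_X\sum_{\bs}\cP_\Pi(\bs|X)\ln\frac{\cP_\Pi(\bs|X)}{\cQ(\bs|X)}.
\]

\begin{lemma}\label{le:error}
For every prior and every input distribution, (\ref{eq:main}) holds with $r=D(\Pi)$.
\end{lemma}

\begin{proof}
Let $p_t$ and $q_t$ be the conditional probabilities of $\sigma_t=+1$, given $X$ and the earlier labels, under $\cP_\Pi$ and $\cQ$. Let $\epsilon_t\in\{p_t,1-p_t\}$ be the conditional error of $\mathrm U$, and put $\epsilon^*_t=\min(p_t,1-p_t)$.

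Replacing the $t$th example by the new one does not change the law of the sample. So $\eU(n)=\E\,\epsilon_t$, where the average includes $t$. The inputs after the $t$th are independent of the teacher and of the first $t$ examples. Hence, for each $t$ in the window, $\E\,\epsilon_t^*=\eop(t-1)\le\eop(n-\ell)$.

If $\epsilon_t\ne\epsilon_t^*$, then $\epsilon_t+\epsilon_t^*=1$ and $\frac12$ lies between $p_t$ and $q_t$. In that case
\[
\big(\sqrt{\epsilon_t}-\sqrt{\epsilon_t^*}\big)^2\le(2p_t-1)^2\le4(p_t-q_t)^2\le2\,\mathrm{kl}(p_t\|q_t),
\]
where $\mathrm{kl}$ is the binary relative entropy and the last step is Pinsker's inequality. The resulting bound is trivial if $\epsilon_t=\epsilon_t^*$. By the chain rule, $\sum_{t=1}^n\E\,\mathrm{kl}(p_t\|q_t)=D(\Pi)$, so the average over the window is at most $D(\Pi)/\ell$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

Since $D$ is convex in $\Pi$, it is enough to bound it for orbit priors. If $\Lambda\le n$, (\ref{eq:dom}) gives $D\le3\sqrt{n\Lambda}$. If $\Lambda>n$, the right side of (\ref{eq:main}) exceeds one. This proves Theorem \ref{th:upper}(a).

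\section{Learning curves}

A single choice of the window removes the last free parameter.

\begin{corollary}\label{co:curves}
Let $\mathrm U$ use $\ell=\lceil n/\ln n\rceil$, for $n\ge3$.
\begin{itemize}
\item[(a)] For uniform binary inputs, $\eU(n)\le\eop(n-\ell)+o(1)$ as $n\to\infty$, uniformly over $N$ and over all exchangeable priors on perceptrons.
\item[(b)] For each $N$ take any input distribution and any exchangeable prior, either on perceptrons or on $K$-unit networks with $K$ fixed. Suppose that $\eop(\lfloor\alpha N\rfloor)\to\varepsilon(\alpha)$ for all $\alpha>0$. Then $\eU(\lfloor\alpha N\rfloor)\to\varepsilon(\alpha)$ wherever $\varepsilon$ is continuous.
\end{itemize}
\end{corollary}

\begin{proof}
In all these cases Theorem \ref{th:upper} gives $r/\ell\to0$, which proves (a). In (b), for every $\alpha'<\alpha$ we have $n-\ell\ge\alpha'N$ when $N$ is large. Hence $\limsup\eU\le\varepsilon(\alpha')$. Let $\alpha'$ increase to $\alpha$, and use $\eU(n)\ge\eop(n)$.
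\end{proof}

Part (a) covers all the diluted majorities of \cite{neirotti} at once, with $m$ fixed or growing with $N$. Up to a vanishing error, not knowing the dilution costs a vanishing fraction of the examples. This holds even when the specialist needs only of order $\ln N$ of them.

Part (b) removes the assumption of a known prior from Bayes learning curves. With Gaussian inputs, the same student follows the curve with tail $0.442/\alpha$ when the weights are Gaussian, and jumps to perfect generalization at $\alpha\approx1.25$ when they are binary \cite{opper,gyorgyi,barbier}.

If the input distribution is known, the student can also predict sequentially over a given horizon $n$. At step $t$ it generates the later inputs itself. Let $M_{\mathrm U}$ be its expected number of mistakes, and $M_{\mathrm{op}}=\sum_{t=0}^{n-1}\eop(t)$. The proof of Lemma \ref{le:error}, summed over all $t$, gives $\sqrt{M_{\mathrm U}}\le\sqrt{M_{\mathrm{op}}}+\sqrt{2r}$.

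\section{Conclusions}

The over-specialization found in \cite{neirotti} is not forced by the information contained in the examples. One student nearly matches the specialists for all perceptron teachers. The reason is that, given the order of the weights and of the noise values, the labels carry on average only $O(\sqrt{n\ln(nN)})$ bits. The order must be learned by the specialist too.

Knowledge of the teacher does matter when the error falls to about $n^{-1/2}$. Equations (\ref{eq:eta}) and (\ref{eq:lowA}) show that the worst-case additive loss has order exactly $\sqrt{\ln N/n}$ for $\ln N\ll n\le N^{3/2}$. For uniform binary inputs and unrestricted $N$, it lies between the orders $n^{-1/2}$ and $\sqrt{\ln n/n}$.

We have not closed this last gap, and we do not claim that the exponent for networks or the dependence on $\eta$ is optimal. Our student enumerates orderings. Whether one efficient student can match all efficient specialists is left open.

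\appendix

\section{Binary inputs}\label{ap:binary}

We show that the small weights of a teacher can be replaced by their mean and by extra noise. The division into two cases follows Servedio's critical index argument \cite{servedio}.

\begin{lemma}\label{le:sur}
Let the inputs be uniform on $\{\pm1\}^N$, let $n\ge2$ and put $m=\min(N,n^{49})$. For every perceptron $T$ there is a perceptron $T'$ with dilution $m$ such that the laws of $(X,\bs)$ under $\Pi_T$ and $\Pi_{T'}$ are within $C/n$ in total variation.
\end{lemma}

\begin{proof}
We may assume $N>m=n^{49}$. Order the weights so that $|B_1|\ge|B_2|\ge\cdots$. Put $s_j^2=\sum_{i\ge j}B_i^2$ and $\vartheta=n^{-16}$.

\emph{Case 1: $|B_j|>\vartheta s_j$ for all $j\le m$.} Let $T'$ keep the first $m$ weights and set the others to zero. We have $s_{j+1}^2\le(1-\vartheta^2)s_j^2$ for $j\le m$. With $\Delta=\vartheta^{-3}=m/n$ it follows that
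\[
s_{j+\Delta}\le\mathrm e^{-1/(2\vartheta)}s_j\le\vartheta^2s_j<\vartheta|B_j|\qquad(j+\Delta\le m+1).
\]
So the $n$ weights $B_1,B_{1+\Delta},\dots,B_{1+(n-1)\Delta}$ decrease in modulus by a factor $\vartheta$ or less at each step. If $u>0$ is the last modulus, their $2^n$ signed sums are at least $2u$ apart, and $s_{m+1}<\vartheta u$.

Conditioning on the other bits and on the noise, the field of $T'$ lies in $(-u,u)$ with probability at most $2^{-n}$. By Chebyshev's inequality, the discarded field has modulus at least $u$ with probability at most $\vartheta^2$. Thus all $n$ labels agree except with probability $n(2^{-n}+\vartheta^2)\le C/n$.

\emph{Case 2: $|B_j|\le\vartheta s_j$ for some $j\le m$.} If $s_j=0$, take $T'=T$. Otherwise rescale the weights and the noise so that $s_j=1$. Write the tail $\bb=(B_j,\dots,B_N)$ as $\bar b\one+\bv$, where the entries of $\bv$ sum to zero. Then $|b_i|\le\vartheta$, $|\bar b|\le\vartheta$ and $|v_i|\le2\vartheta$. Define $T'$ by replacing the tail with $\bar b\one$ and the noise with $\zeta+|\bv|z$, where $z$ is an independent standard normal variable.

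In both experiments reveal the positions of the first $j-1$ weights and the values $\zeta_t$. This can only increase the total variation distance. Let $h$ be the revealed part of the field of an example, and $\bx$ its tail bits, which are independent of $h$. The arrangement $\pi$ of the tail remains uniform. The probability of the label $+1$ is
\[
f_\pi=\mathbb 1[h+\pi\bb\cdot\bx\ge0]\quad\text{for }T,\qquad
f_0=\Pr_z[h+\bar b\one\cdot\bx+|\bv|z\ge0]\quad\text{for }T'.
\]
For two arrangements with overlap $R=\pi\bv\cdot\pi'\bv$, and for every $h$, we claim that
\begin{equation}
\big|\E_{\bx}(f_\pi-f_0)(f_{\pi'}-f_0)\big|\le C\big(\vartheta^{1/4}+|R|^{1/2}\big).\label{eq:corr}
\end{equation}

Expand the product, using independent copies of $z$. Each of the four terms is a probability $\Pr[Y\ge-h,\,Y'\ge-h]$. Here $Y$ and $Y'$ are centered linear forms of variance one whose coefficients on $\bx$ are at most $\vartheta$ in modulus. Their covariance is $1-|\bv|^2+R$ in one term and $1-|\bv|^2$ in the other three.

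Bound the indicators above and below by functions smoothed over a width $\vartheta^{1/4}$, and replace the bits by normal variables one at a time (Lindeberg's method). The third derivatives are $O(\vartheta^{-3/4})$ and the cubed moduli of the coefficients sum to $O(\vartheta)$, so the replacement costs $O(\vartheta^{1/4})$. For normal variables the smoothing also costs $O(\vartheta^{1/4})$. Finally, the derivative of the Gaussian probability with respect to the covariance $\gamma$ is the bivariate density, which is at most $1/(2\pi\sqrt{1-\gamma^2})$. Changing $\gamma$ by $R$ therefore costs $O(|R|^{1/2})$. This proves (\ref{eq:corr}).

Couple the two experiments one example at a time. Their total variation distance is at most $\sum_t\E|\langle f_\pi\rangle_t-f_0|$, where $\langle\cdot\rangle_t$ is the posterior average given the first $t-1$ examples of $T$, and the functions are evaluated at example $t$. By the Cauchy--Schwarz inequality and (\ref{eq:corr}), the square of each term is at most
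\begin{equation}
Cn^{-4}+\Pr\big[|R|>n^{-8}\big],\label{eq:rep}
\end{equation}
where $R$ is now the overlap of two independent draws from the posterior.

Under the prior, $R$ has the law of $\sum_iv_iv_{\pi(i)}$, whose mean is zero. Reveal the $\pi(i)$ in order of decreasing $|v_i|$. Exchanging $\pi(i)$ with a later value changes the sum by at most $8\vartheta|v_i|$. Azuma's inequality then bounds the prior probability of $|R|>n^{-8}$ by $2\exp(-n^{16}/128)$.

Given the inputs and the revealed variables, the posterior is the prior conditioned on one of at most $2^n$ label strings. Strings of probability below $4^{-n}$ have total probability at most $2^{-n}$. On the other strings, the joint law of the two draws has density at most $4^n$ with respect to two prior draws. The probability in (\ref{eq:rep}) is thus at most
\[
2^{-n}+2\cdot4^n\exp(-n^{16}/128)\le Cn^{-4}.
\]
Each of the $n$ terms is at most $Cn^{-2}$, which proves the lemma.
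\end{proof}

To prove Theorem \ref{th:upper}(b), we may assume that $n$ is large, since bounded $n$ is covered by increasing $C$. Then $\Lambda\le2+50\ln n\le n$. Put $r_0=3\sqrt{n\Lambda}$. Applying (\ref{eq:dom}) to $T'$ and to the teacher with uniform labels gives
\[
\cQ\ge\mathrm e^{-r_0}\max(\cP_{T'},2^{-n}).
\]
So $\ln(\cP_T/\cQ)\le r_0+\ln2$ where $\cP_T\le2\cP_{T'}$, and $\ln(\cP_T/\cQ)\le r_0+n\ln2$ everywhere. Under $\Pi_T$, the event $\cP_T>2\cP_{T'}$ has probability at most twice the total variation distance. Hence $D(\Pi_T)\le r_0+C$, and Lemma \ref{le:error} applies.

\section{Hidden units}\label{ap:hidden}

Theorem \ref{th:upper}(c) is trivial for $K>n$, so let $K\le n$. We record the order of each unit's weights only coarsely, because the $K$ orders may be correlated.

Put $q=\lceil(nN)^{1/(2K+1)}\rceil\ge2$. Fix $q$ class sizes that sum to $N$ and differ by at most one. Call a map $g:\{1,\dots,N\}\to\{1,\dots,q\}$ \emph{balanced} if its classes have these sizes. The number of balanced maps is the largest multinomial coefficient, so it is at least $q^N/(N+1)^q$.

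Let $\cL(g)$ be the nonempty set of $\bs$ for which there are weights $\mathbf a$, a threshold $\theta$ and cut points $-\infty=u_0<u_1<\dots<u_q=\infty$ with
\[
u_{g(i)-1}<a_i<u_{g(i)}\quad(i\le N),\qquad\sigma_t(\mathbf a\cdot\bS_t+\theta)>0\quad(t\le n).
\]
Apply Lemma \ref{le:cells} in dimension $N+q$, on the set where the finite cut points are increasing. Use one family $\{a_i-u_j\}_{0<j<q}$ for each $i$, and one family for each field. This gives
\[
\sum_g|\cL(g)|\le\frac{(1+x)^n\,[1+(q-1)x]^N}{x^{N+q}}\le\frac{q^N}{x^q}\exp\Big(nx+\frac N{qx}\Big).
\]
Take $x=\sqrt{N/(qn)}$. For a uniform balanced $g$ we obtain
\begin{equation}
\ln\E_g|\cL(g)|\le2\sqrt{nN/q}+q\ln\big[(N+1)\sqrt{qn}\big]\equiv r_1.\label{eq:r1}
\end{equation}
If this $x$ exceeds one, (\ref{eq:r1}) follows instead from $|\cL(g)|\le2^n$.

The \emph{table} of balanced maps $(g^1,\dots,g^K)$ lists how many coordinates have each of the $q^K$ joint values. There are at most $(N+1)^{q^K}$ tables. Define $\cQ'_K$ as the law of the labels generated by the following steps.
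\begin{enumerate}
\item Draw a table uniformly, and then $(g^1,\dots,g^K)$ uniformly among the tuples with that table.
\item Independently for each unit $a$, draw its $n$ outputs uniformly from $\cL(g^a)$.
\item Group the examples by their pattern of $K$ outputs. In each group, draw the number of positive labels uniformly, and then their positions uniformly.
\end{enumerate}

Now fix a teacher. For each unit choose a balanced $g^a$ compatible with the order of its weights, and permute these maps together with the teacher. Under the orbit prior the tuple is uniform among those with its table, and each $g^a$ is a uniform balanced map. The outputs of unit $a$ belong to $\cL(g^a)$, by the perturbation used in Lemma \ref{le:dom}.

The relative entropy of the labels is at most that of the maps, outputs and labels together, which we bound by the chain rule. Step 1 contributes at most $q^K\ln(N+1)$. Step 2 contributes at most $\sum_a\E\ln|\cL(g^a)|\le Kr_1$, by Jensen's inequality. In step 3 the true labels within a group are independent and identically distributed, so their positions are uniform given the number of positive ones. This step contributes at most $2^K\ln(n+1)$. Including the weight of $\cQ_K'$ in (\ref{eq:Q}),
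\[
D(\Pi_T)\le\ln[2K(K+1)]+q^K\ln(N+1)+Kr_1+2^K\ln(n+1).
\]
Our choice of $q$ gives $\sqrt{nN/q}\le(nN)^{K/(2K+1)}$ and $Kq\le q^K\le2^K(nN)^{K/(2K+1)}$. Lemma \ref{le:error} now yields Theorem \ref{th:upper}(c).

\section{Derivation of (\ref{eq:lowA})}\label{ap:lowA}

We hide of order $\sqrt{n\ln N}$ independent bits in the distribution of the weights, spread over of order $\ln N$ scales. Choose $\kappa\ge1$, depending only on $\lambda$, such that $12\lambda\mathrm e^{-\kappa}\le1/(2816\lambda\kappa)$. Put
\[
L=\lfloor\tfrac14\log_2N\rfloor-1\ge\tfrac1{12}\log_2N,\qquad k=\big\lfloor\sqrt{n/(4\kappa L)}\big\rfloor,\qquad A=9kN.
\]
If $C_\lambda$ is large enough, then $k\ge1$ and $4\kappa Lk^2\le n\le16\kappa Lk^2$.

\emph{The teachers.} Let $\omega=(\omega_{j,l})\in\{\pm1\}^{L\times k}$. Under the prior $\Pi^\omega$ we take $\zeta=-1$ and independent weights. A weight has \emph{scale} $j\in\{1,\dots,L\}$ with probability $2^{-j-2}$, and is zero with the remaining probability. A weight of scale $j$ has a uniform \emph{level} $l\in\{1,\dots,k\}$ and equals $A^jv_{j,l}$, where
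\[
v_{j,l}=4k+4l-2+\omega_{j,l}.
\]
This is an odd integer between $4k$ and $8k$.

\emph{The inputs.} For each scale $j$ reserve $k$ groups of $2^j$ coordinates, all disjoint. This is possible because $k2^{L+1}\le N^{3/4}N^{1/4}$. An input consists of a group $G$ of some scale $j$ and an even integer $u\in[4k,8k]$. Its entries are $1/(A^ju)$ on $G$ and zero elsewhere. Its label is $\sgn(V_G-u)$, where $V_G=A^{-j}\sum_{i\in G}B_i$.

Call the input \emph{coarse} if $4$ divides $u$, and \emph{fine} otherwise. Each fine input has probability $1/(2\lambda n)$. The coarse inputs share the remaining mass, which is at least $\frac12$, equally. Every input then has probability at most $1/(Lk^2)$, and every coarse input has probability at least $\kappa/n$.

A group of scale $j$ is \emph{active} if it contains exactly one weight of scale $j$ and none of higher scale. This has probability $p_j\in[\frac18,\frac14]$. Weights of lower scale contribute less than one to $V_G$. So an active group whose weight has level $l$ gives the labels $\sgn(v_{j,l}-u)$. In any other group $V_G<1$ or $V_G>8k$, and the labels are constant.

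\emph{The Bayes error.} Within a group the label is monotone in $u$. Let $g$ be the number of its coarse inputs whose labels do not follow by monotonicity from the coarse inputs seen. They form at most two runs of unseen inputs, starting on either side of $V_G$. Any $s$ given coarse inputs are all unseen with probability at most $\mathrm e^{-s\kappa}$. Hence $\E g\le2\sum_{s\ge1}\mathrm e^{-s\kappa}\le4\mathrm e^{-\kappa}$.

If $g=0$, a student who knows $\omega$ knows every label of the group. If $g\ge1$, at most $2g+1\le3g$ labels are undetermined. Summing over the $Lk$ groups gives $\eop(n)\le12\mathrm e^{-\kappa}/k$ under each $\Pi^\omega$.

\emph{Any other student.} Draw $\omega$ uniformly, and reveal the scale and level of every weight. With probability at least $p_j(1-p_j)\ge\frac1{11}$, exactly one group of scale $j$ is active with level $l$. Then $\omega_{j,l}$ is the label of one fine input and affects no other label. That input is missing from $\lambda n$ examples with probability at least $\frac12$, and in that case the student can only guess its label. Therefore
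\[
\E_\omega\,e(\lambda n)\ge\frac{Lk}{11}\cdot\frac1{2\lambda n}\cdot\frac14\ge\frac1{1408\lambda\kappa k}.
\]
For some $\omega$ it follows that
\[
e(\lambda n)-\lambda\eop(n)\ge\frac1{2816\lambda\kappa k}\ge c_\lambda\sqrt{\frac{\ln N}{n}}.
\]
The error $e$ is linear in the prior and $\eop$ is concave. Since $\Pi^\omega$ is a finite mixture of orbit priors, one of these satisfies (\ref{eq:lowA}).

\section{Derivation of (\ref{eq:lowB})}\label{ap:lowB}

Let $\kappa\ge1$ be an absolute constant, fixed below. Put
\[
m=\lfloor\sqrt{n/\kappa}\rfloor,\qquad\Gamma=3m^{3/2},\qquad\rho=\frac1{64\kappa\lambda}.
\]
For $\xi\in\{\pm1\}^m$, let $\bw$ have the $m$ nonzero entries $m+i+\rho\xi_i$, $i=1,\dots,m$, so that $|\bw|\le\Gamma$. The teacher has $\zeta=0$ and $\bB=\bw+\Gamma\one/\sqrt N$.

\emph{Distances.} Take two such vectors $\bw$ and $\bw'$, with any positions and any $\xi,\xi'$. Condition on the bits in their supports. By the Berry--Esseen theorem, the distribution function of $\one\cdot\bS/\sqrt N$ is then within $O(m/\sqrt N)=O(n^{-3/2})$ of the standard normal one, $\Phi$. So the two teachers disagree with probability
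\[
d(\bw,\bw')=\E\,\big|\Phi(\bw\cdot\bS/\Gamma)-\Phi(\bw'\cdot\bS/\Gamma)\big|+O(n^{-3/2}).
\]
Khintchine's inequality gives $\E|(\bw-\bw')\cdot\bS|\ge|\bw-\bw'|/\sqrt3$. The event that one of the two arguments of $\Phi$ exceeds $4$ in modulus has probability at most $\frac18$. By the Cauchy--Schwarz inequality it contributes at most $|\bw-\bw'|/\sqrt8$ to this expectation. Elsewhere $\Phi'$ is bounded below. Since $\Gamma\le3n^{3/4}$, there is an absolute $c_1\in(0,1)$ such that, for large $n$,
\begin{equation}
d(\bw,\bw')\ge c_1|\bw-\bw'|/\Gamma\qquad\text{whenever }|\bw-\bw'|\ge\rho.\label{eq:dist}
\end{equation}

\emph{The specialist.} Fix $\xi$ and the true $\bw$. We count the rearrangements $\bw'$ within distance $\delta\le4\Gamma$ of it. Distinct entries differ by at least $\frac12$. Rounding them to integers keeps them distinct and at most doubles their differences. So the restriction of $\bw'$ to the support of $\bw$ is determined by a vector in $\mathbb Z^m$ of length at most $2\delta$. For every $a>0$ the number of such vectors is at most
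\[
\mathrm e^{4a\delta^2}\Big(\sum_{z\in\mathbb Z}\mathrm e^{-az^2}\Big)^m\le\exp(4a\delta^2+2m/a),
\]
and the best $a$ gives at most $\exp(6\delta\sqrt m)$.

The restriction determines which nonzero values lie outside the support. There are at most $\delta^2/m^2\le12\delta/\sqrt m$ of them. For large $n$ they can be placed in at most $N^{12\delta/\sqrt m}\le\exp(\delta\sqrt m)$ ways. The total count is at most $\exp(7\delta\sqrt m)$.

Now fix $\kappa=48/c_1$. By (\ref{eq:dist}), a rearrangement at distance at least $\delta/2\ge\frac12$ agrees with $n$ examples with probability at most
\[
\exp\Big(-\frac{c_1n\delta}{2\Gamma}\Big)\le\exp(-8\delta\sqrt m).
\]
Sum over the shells $\delta=1,2,4,\dots$ with $\delta\le4\Gamma$. Except with probability $2\mathrm e^{-\sqrt m}$, only the true arrangement fits the examples. This proves the first inequality in (\ref{eq:lowB}).

\emph{Any other student.} Draw $\xi$ uniformly and reveal the positions of the entries. Let $Y$ be the field that an input would have with $\rho=0$. By Hoeffding's inequality, its label differs from $\sgn Y$ with probability at most $\exp[-Y^2/(2\rho^2m)]$ over $\xi$. An event of probability $p$ has binary entropy at most $2\sqrt p$. Using the same normal approximation as above, the entropy of a label given its input is at most
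\[
2\,\E\exp\Big(-\frac{Y^2}{4\rho^2m}\Big)\le\frac{2\sqrt2\,\rho\sqrt m}{\Gamma}+O(n^{-3/2})\le\frac\rho m+O(n^{-3/2}).
\]
For large $n$, the mutual information between $\xi$ and $\lambda n$ examples is therefore at most $2\kappa\lambda\rho m=m/32$.

The examples and the student's random choices determine a classifier. Put $\epsilon=c_1\rho\sqrt m/(2\Gamma)$. By (\ref{eq:dist}), two values of $\xi$ for which a given classifier has error at most $\epsilon$ differ in at most $m/4$ places. All such values together have prior probability at most $\mathrm e^{-m/8}$. Fano's inequality bounds the probability of an error at most $\epsilon$ by
\[
\frac{m/32+\ln2}{m/8}\le\frac12.
\]
Hence for some $\xi$ we have $e(\lambda n)\ge\epsilon/2=c_1\rho/(12m)\ge c/(\lambda\sqrt n)$. This is the second inequality in (\ref{eq:lowB}).

\end{document}
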